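# The Finite-Time Turnpike Property from Weight Decay: A Step-Size Threshold for Finite Optimal Depth in GELU and SiLU ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the training problem for a ResNet has an optimal depth beyond which further layers are useless. We consider two-layer residual blocks without normalization, bounded inputs, a twice differentiable loss of quadratic growth that is averaged over the final layers, and a quadratic cost on all weights and biases. Suppose that the smooth activation function satisfies $\sigma(0)=\sigma'''(0)=0$ and that the step size satisfies $h|\sigma'(0)|^3<\sigma''(0)^2$. We show that the number of nonzero neurons of every global minimizer is bounded independently of the depth, the width, the state dimension and the number of samples. Hence the optimal parameters vanish after a finite number of layers, although the objective is smooth. This covers GELU for $h<16/\pi$ and SiLU for $h<2$, and in particular the standard choice $h=1$. For $\sigma'(0)\ne0$ the conditions are also necessary, apart from the borderline case of equality: otherwise there is a data set of at most four points for which no finite depth is optimal.

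**Keywords:** ResNet; optimal depth; finite-time turnpike property; weight decay; GELU; SiLU

## 1. Introduction

This paper deals with a residual neural network (ResNet) of depth $L$, width $p$ and step size $h>0$. Its states $x_k\in\mathbb R^d$ are generated by the system

$$\mathbf S:\qquad x_{k+1}=F_k(x_k):=x_k+h\sum_{i=1}^p\sigma(a_{k,i}^\top x_k+b_{k,i})\,w_{k,i},\qquad k=0,\dots,L-1 .$$

This is the explicit Euler scheme for the neural ODE in [1], with time horizon $T=hL$. For $h=1$ it is the usual ResNet with two-layer blocks and without normalization.

A *neuron* is a triple $v=(w,a,b)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. We write $u_k=(v_{k,1},\dots,v_{k,p})$ for the parameters of layer $k$, and $u=(u_0,\dots,u_{L-1})$. The Euclidean norm is denoted by $|\cdot|$ and operator norms by $\|\cdot\|$. We make two assumptions throughout.

**(A1)** The activation function $\sigma$ is in $C^4(\mathbb R)$, and its derivatives of orders one to four are bounded.

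**(A2)** The pair $(x_0,y)$ of input and label is random, and $|x_0|\le M$ for some $M\ge1$. The loss $\ell(x,y)\ge0$ is measurable and twice continuously differentiable in $x$, and $\ell$, $|\nabla_x\ell|$ and $\|\nabla_x^2\ell\|$ are at most $M(1+|x|)^2$.

The law of $(x_0,y)$ may be a finite sample or a population, and the labels may be noisy. Examples for $\ell$ are the square loss with bounded labels and the cross-entropy with a fixed linear read-out.

For $k_0\in\{1,\dots,L\}$, define the tracking term and the control cost (weight decay) by

$$Q(u)=\frac1{L-k_0+1}\sum_{k=k_0}^{L}\mathbb E\,\ell(x_k,y),\qquad R(u)=\frac h2\sum_{k=0}^{L-1}\sum_{i=1}^p|v_{k,i}|^2 .$$

For $\gamma>0$, the training problem is

$$\mathbf P(L,k_0,\gamma):\qquad\min_u\ J(u),\qquad J(u)=\gamma\,Q(u)+R(u).\tag{1}$$

Since $Q$ is an average, $\gamma$ is the total weight of the tracking term. The choice $k_0=1$ supervises all layers. The choice $k_0=L$ is ordinary training with a terminal loss, and we denote its optimal value by $V(L,p)$. A *solution* always means a global minimizer. Solutions exist because $J$ is continuous and coercive.

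Gugat [1] studies the continuous-time problem for one input, with a non-smooth tracking term of large weight that acts from a prescribed time $t_0$ on. He obtains the finite-time turnpike property: after $t_0$ the optimal parameters vanish and the state rests at its target. His stated aim is to use this property to determine optimal depths. However, $t_0$ is chosen by the user, and a larger $t_0$ may always give a better network. This leads to the question whether an optimal depth exists at all, that is, whether $\inf_L V(L,p)$ is attained.

We show that the answer is decided by the step size and by the Taylor coefficients of $\sigma$ at zero. Suppose that $\sigma'(0)\neq0$. Under (A1) and (A2), a finite optimal depth exists for all data and all $\gamma$ if

$$\sigma(0)=0,\qquad\sigma'''(0)=0,\qquad h<h_*:=\frac{\sigma''(0)^2}{|\sigma'(0)|^3}.\tag{2}$$

In this case the solutions of (1) have a finite-time turnpike property: the parameters vanish, and the state is constant, from a layer on that is bounded independently of $L$ for fixed $k_0$ (Theorem 1). The steady state is the output of the optimal network, which in general differs from the label. Conversely, if one of the two equations in (2) fails or if $h>h_*$, there are data without a finite optimal depth (Theorem 2). For common activation functions this gives the following picture.

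| Activation function | Finite optimal depth for all data and all $\gamma$ |
|---|---|
| GELU [2], $z\,\Phi(z)$ with the normal distribution function $\Phi$ | yes for $h<16/\pi$, no for $h>16/\pi$ |
| SiLU [3], $z/(1+e^{-z})$ | yes for $h<2$, no for $h>2$ |
| $\tanh z$ | no, for every $h$ |
| logistic function, softplus | no, for every $h$ |

The threshold comes from two competing effects. A neuron of small size $r$ is almost linear. Splitting an expanding neuron over two layers gains an amount of order $h^2|\sigma'(0)|r^4$ by compounding. On the other hand, the curvature of $\sigma$ allows the neuron to increase its slope by a bias of order $r^2$. Splitting wastes part of this benefit, an amount of order $h\,(\sigma''(0)/\sigma'(0))^2r^4$. The two effects balance at $h=h_*$.

Earlier results on an exact switch-off in depth use a non-smooth objective. In [1,4] it is the tracking term. In [5] it is an $L^1$ control cost, combined with an amplitude constraint and dynamics that are homogeneous of degree one in the control. For a quadratic control cost and a smooth loss, the known turnpike results give exponential decay [6,7], or bound the number of layers that are needed for a positive error level [8,9]. For linear ResNets with two-layer blocks, the minimal cost of a sufficiently expanding map decreases with every additional layer [10].

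There are related results for the width. For homogeneous activation functions and fixed depth, the optimal value saturates at a width that depends on the number of samples [11]. Pieper and Petrosyan [12] obtain finite shallow networks for infinite data by means of a concave penalty. In our setting an effect of this kind is produced by the quadratic cost itself, and it has to overcome the interaction between layers. That penalizing the biases can enforce sparsity was observed for univariate shallow ReLU networks in [13].

## 2. The Finite-Time Turnpike Property

We state the main result first. It includes the elementary case $\sigma'(0)=0$, in which we set $h_*=\infty$.

**Theorem 1.** *Assume (A1) and (A2). Assume further that either $\sigma'(0)\ne0$ and (2) holds, or $\sigma(0)=\sigma'(0)=0$. Then there is a number $c$, depending only on $\sigma$, with the following properties.*

*(i) Each solution $u$ of $\mathbf P(L,k_0,\gamma)$ with $R(u)\le\rho$ has at most $\Gamma^c/h$ nonzero neurons, where*

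$$\Gamma=\Big(2+\gamma+M+\frac1{h_*-h}\Big)\exp(\rho).\tag{3}$$

*The value $\rho=\gamma M(1+M)^2$ is admissible for every solution. Let $K=\lceil\Gamma^c/h\rceil$ for this value of $\rho$. It does not depend on $L$, $k_0$, $p$, $d$ or the number of samples.*

*(ii) Each solution satisfies $u_k=0$ for all $k\ge\max\{k_0,K\}$. Hence the optimal state is constant from this layer on.*

*(iii) If $K\le k_0\le L$, the solutions of $\mathbf P(L,k_0,\gamma)$ are exactly the solutions of $\mathbf P(k_0,k_0,\gamma)$ continued by zero, so they do not change when $L$ is increased. Moreover, $V(L,p)=V(K,p)$ for all $L\ge K$, and $V(K,K)$ is the minimum of $V(L,p)$ over all depths and widths.*

The proof needs three lemmas. They give a priori bounds, a direction of negative curvature for each small neuron, and a bound for the size of certain positive definite matrices.

In this section, $u$ is a solution with $R(u)\le\rho$. The letter $c$ denotes positive numbers that depend only on $\sigma$. The letter $C$ denotes positive numbers that are at most $\Gamma^c$, and the constants in $O(\cdot)$ are of this type. Bounds for random quantities hold almost surely.

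We put $\alpha=\sigma'(0)$, $\beta=\sigma''(0)$ and, if $\alpha\neq0$, $\kappa=\beta/\alpha$. For a neuron $v=(w,a,b)$ we write

$$\theta=(a,b),\qquad\bar x=(x,1),\qquad f(x,v)=\sigma(\theta^\top\bar x)\,w,$$

and we call $r=|v|/\sqrt2$ its *size*. Let $m_k=\frac h2\sum_i|v_{k,i}|^2$. Let $\omega_k=1/(L-k_0+1)$ for $k\ge k_0$ and $\omega_k=0$ otherwise. Then $\sum_km_k\le\rho$ and $\sum_k\omega_k=1$.

Suppressing the label $y$, define the cost-to-go and its derivatives along the trajectory by

$$U_L=\gamma\omega_L\ell,\quad U_k=\gamma\omega_k\ell+U_{k+1}\circ F_k,\qquad\lambda_k=-\nabla U_{k+1}(x_{k+1}),\quad H_k=\nabla^2U_{k+1}(x_{k+1}).$$

**Lemma 1.** *Let $\sigma(0)=0$. Then $|x_k|\le C$, and for all $x$,*

$$|F_k(x)-x|\le c\,m_k|\bar x|,\qquad\|DF_k(x)-I\|\le c\,m_k,\tag{4}$$

$$|\nabla U_k(x)|\le C|\bar x|^2,\qquad\|\nabla^2U_k(x)\|\le C(1+h^{-1/2})|\bar x|^2 .\tag{5}$$

*Moreover,*

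$$|\lambda_{k-1}-\lambda_k|\le C(m_k+\omega_k),\qquad\|H_{k-1}-H_k\|\le C(1+h^{-1/2})(m_k+\omega_k).\tag{6}$$

**Proof of Lemma 1.** We have $h\sum_i|w_{k,i}||\theta_{k,i}|\le m_k$ and $|\sigma(z)|\le c|z|$, which gives (4). Since $|a_{k,i}|\le\sqrt{2\rho/h}$, we also have $\|D^2F_k\|\le Ch^{-1/2}m_k$. By (4), a trajectory that starts at $x$ in any layer stays in the ball of radius $\exp(c\rho)|\bar x|$. The chain rule gives

$$\begin{aligned}\nabla U_k&=\gamma\omega_k\nabla\ell+DF_k^\top(\nabla U_{k+1}\circ F_k),\\ \nabla^2U_k&=\gamma\omega_k\nabla^2\ell+DF_k^\top(\nabla^2U_{k+1}\circ F_k)\,DF_k+(\nabla U_{k+1}\circ F_k)^\top D^2F_k .\end{aligned}$$

Backward induction along this trajectory, with (A2) and $\prod_k(1+cm_k)\le\exp(c\rho)$, yields (5). Evaluating the two identities at $x_k$ then yields (6). □

As a function of layer $k$ alone, $J$ equals $m_k+\mathbb E\,U_{k+1}(F_k(x_k))$ up to a constant. With $x_k$ and $\lambda_k$ held fixed, define

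$$\mathcal L_k(v)=\tfrac12|v|^2-\mathbb E[\lambda_k^\top f(x_k,v)],\qquad\Sigma_k=\alpha\,\mathbb E[\lambda_k\bar x_k^\top]\in\mathbb R^{d\times(d+1)}.$$

Each neuron $v$ in layer $k$ of a solution satisfies $\nabla\mathcal L_k(v)=0$. With $z=\theta^\top\bar x_k$, this reads

$$w=\mathbb E[\sigma(z)\lambda_k],\qquad\theta=\mathbb E[\sigma'(z)(\lambda_k^\top w)\,\bar x_k].\tag{7}$$

Let $e_b=(0,0,1)$ be the neuron that consists of a unit bias. For $X\in\mathbb R^{d\times(d+1)}$, let $X^\circ$ be the matrix of its first $d$ columns.

**Lemma 2.** *Let $\alpha\ne0$ and assume (2). Let $v$ be a neuron of the solution in layer $k$, with size $0<r\le1$. Put*

$$\hat w=\frac wr,\quad\hat\theta=\frac\theta r,\quad X=\hat w\hat\theta^\top,\quad\xi=\frac{v+\kappa r^2e_b}{2r^2},\quad g(x)=D_vf(x,v)\,\xi .$$

*Then*

$$\hat w=\Sigma_k\hat\theta+O(r),\qquad\hat\theta=\Sigma_k^\top\hat w+O(r),\qquad\hat w^\top\Sigma_k\hat\theta=1+O(r),\tag{8}$$

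$$g(x_k)=\alpha X\bar x_k+O(r),\qquad Dg(x_k)=\alpha X^\circ+O(r),\tag{9}$$

$$D^2\mathcal L_k(v)[\xi,\xi]\le-\kappa^2+Cr.\tag{10}$$

**Proof of Lemma 2.** Since $\sigma(0)=\sigma'''(0)=0$, Taylor's formula gives $\mathcal L_k=q_2-q_3-q_*$ with

$$q_2(v)=\tfrac12|v|^2-w^\top\Sigma_k\theta,\qquad q_3(v)=\tfrac\beta2\,\mathbb E[(\lambda_k^\top w)(\theta^\top\bar x_k)^2],$$

and $\|D^jq_*(v)\|\le C|v|^{5-j}$ for $j=0,1,2$. The forms $q_2$ and $q_3$ are homogeneous of degrees two and three. Stationarity and Euler's identity give

$$\nabla q_2(v)=\nabla q_3(v)+O(r^4)=O(r^2),\qquad2q_2(v)=3q_3(v)+O(r^5)=O(r^3).\tag{11}$$

This implies (8). Since the last component of $\bar x_k$ equals one, we have the identity $\partial_bq_3(v)=\kappa\,w^\top\Sigma_k\theta$. Together with (8) and (11), it yields

$$\partial_bq_3(v)=\kappa r^2+O(r^3),\qquad\partial_bq_2(v)=\kappa r^2+O(r^3).\tag{12}$$

The expansions (9) follow from the formula $g(x)=\frac1{2r^2}[\sigma(z)+\sigma'(z)(z+\kappa r^2)]\,w$ with $z=\theta^\top\bar x$.

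To prove (10), we compare $v$ with the *reflected neuron*

$$v'=-v+2\kappa r^2e_b.\tag{13}$$

The form $q_2$ is even, $q_3$ is odd, and $q_2(e_b)=1/2$. Hence (12) gives

$$\begin{aligned}q_2(v')&=q_2(v)-2\kappa r^2\,\partial_bq_2(v)+2\kappa^2r^4=q_2(v)+O(r^5),\\ q_3(v')&=-q_3(v)+2\kappa r^2\,\partial_bq_3(v)+O(r^5)=-q_3(v)+2\kappa^2r^4+O(r^5).\end{aligned}$$

Moreover, $f(x_k,v')-f(x_k,v)=O(r^3)$. By (5) and $h<h_*$, replacing $v$ by $v'$ changes $J$ by

$$h\big(\mathcal L_k(v')-\mathcal L_k(v)\big)+O\big(h^2(1+h^{-1/2})r^6\big)=h\big(2q_3(v)-2\kappa^2r^4+O(r^5)\big).$$

This change is nonnegative, so

$$q_3(v)\ge\kappa^2r^4-Cr^5.\tag{14}$$

By homogeneity, (11) and (12), we have

$$\begin{aligned}D^2\mathcal L_k(v)[v,v]&=2q_2(v)-6q_3(v)+O(r^5)=-3q_3(v)+O(r^5),\\ D^2\mathcal L_k(v)[v,e_b]&=\partial_bq_2(v)-2\,\partial_bq_3(v)+O(r^4)=-\kappa r^2+O(r^3),\\ D^2\mathcal L_k(v)[e_b,e_b]&=1+O(r).\end{aligned}$$

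Thus $4r^4D^2\mathcal L_k(v)[\xi,\xi]=-3q_3(v)-\kappa^2r^4+O(r^5)$. By (14), this is at most $-4\kappa^2r^4+Cr^5$. □

The Hessian of $J$ couples different layers through the triangular part of a matrix of low rank. The next lemma deals with such matrices. The determinant estimate in its proof is the elliptical potential argument known from the theory of linear bandits [14].

**Lemma 3.** *Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be vectors in a Euclidean space of dimension at most $N$, with $|X_j|\le1$ and $|Y_j|\le\Lambda$, where $\Lambda\ge1$. Let $B$ be the symmetric matrix with $B_{ij}=\langle X_i,Y_j\rangle$ for $i\le j$. If $B-I$ is positive semidefinite, then $n\le64N^2\Lambda^4$.*

**Proof of Lemma 3.** Apply the Gram–Schmidt process to the standard basis $e_1,\dots,e_n$, with the inner product given by $B$. This yields $B$-orthonormal vectors $\zeta_i\in\operatorname{span}\{e_1,\dots,e_i\}$, and $|\zeta_i|^2\le\zeta_i^\top B\zeta_i=1$.

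Let $Z_i=\sum_{l\le i}(\zeta_i)_lX_l$. Then $|Z_i|\le\sqrt n$, and $\langle Z_i,Y_j\rangle=\zeta_i^\top Be_j$ for $i\le j$. Hence $e_j=\sum_{i\le j}\langle Z_i,Y_j\rangle\zeta_i$. Taking the $B$-norm and the $j$-th component of this identity gives

$$\sum_{i\le j}\langle Z_i,Y_j\rangle^2=B_{jj}\le\Lambda,\qquad|\langle Z_j,Y_j\rangle|\ge1 .$$

Put $G_j=I+\sum_{i\le j}Z_iZ_i^\top$. Then $Y_j^\top G_{j-1}Y_j\le2\Lambda^2$, and the Cauchy–Schwarz inequality gives $Z_j^\top G_{j-1}^{-1}Z_j\ge1/(2\Lambda^2)$. Since $\det G_j=(1+Z_j^\top G_{j-1}^{-1}Z_j)\det G_{j-1}$, we obtain

$$\frac n{4\Lambda^2}\le\log\det G_n\le N\log(1+n^2)\le2N\sqrt n .$$

This is the assertion. □

With these lemmas we can prove the main result.

**Proof of Theorem 1.** Each solution satisfies $R(u)\le J(0)\le\gamma M(1+M)^2$, so this value of $\rho$ is admissible. We note that

$$\text{at most }\rho/(h\eta^2)\text{ neurons have size }r\ge\eta.\tag{15}$$

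We first prove (i).

*Case 1: $\alpha=0$.* Then $|\sigma(z)|\le cz^2$ and $|\sigma'(z)|\le c|z|$. Hence (7) gives $|v|\le C|v|^2$. Each nonzero neuron therefore has size at least $1/C$, and (i) follows from (15).

*Case 2: $\alpha\neq0$.* Put

$$\delta=\frac{\kappa^2}h-|\alpha|=\frac{|\alpha|(h_*-h)}h .$$

By (2) and (3), we have $\delta\ge1/C$.

*Step 1: The second variation.* Choose $n$ nonzero neurons $v_1,\dots,v_n$ with sizes $r_j\le1$, in layers $k_1\le\dots\le k_n$. Let $X_j,\xi_j,g_j$ be as in Lemma 2. Replace each $v_j$ by $v_j+s_j\xi_j$, and let $h^2\mathcal H$ be the Hessian of $J$ with respect to $s$ at $s=0$. The matrix $\mathcal H$ is positive semidefinite.

We differentiate $m_{k_j}+\mathbb E\,U_{k_j+1}(F_{k_j}(x_{k_j}))$ first with respect to $s_j$ and then with respect to $s_i$. With $g_j$, $Dg_j$ and $DF_k$ evaluated at the states of their layers, this gives

$$\begin{aligned}\mathcal H_{jj}&=h^{-1}D^2\mathcal L_{k_j}(v_j)[\xi_j,\xi_j]+\mathbb E[g_j^\top H_{k_j}g_j],\\ \mathcal H_{ij}&=\mathbb E[g_j^\top H_{k_j}g_i]&&\text{if }i\ne j,\ k_i=k_j,\\ \mathcal H_{ij}&=\mathbb E\big[g_j^\top H_{k_j}DF_{k_j}\Pi_{ij}g_i-\lambda_{k_j}^\top Dg_j\,\Pi_{ij}g_i\big]&&\text{if }k_i<k_j .\end{aligned}\tag{16}$$

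Here $\Pi_{ij}=DF_{k_j-1}\cdots DF_{k_i+1}$, so that $\partial x_{k_j}/\partial s_i=h\,\Pi_{ij}g_i$.

For $n=1$, the estimates (5), (9) and (10) give

$$0\le h\mathcal H_{11}\le-\kappa^2+Cr_1+C(h+h^{1/2}).$$

Hence there is $h_0=\Gamma^{-c}$ such that for $h\le h_0$ each nonzero neuron has size at least $\Gamma^{-c}$. In that case (i) follows from (15). From now on let $h>h_0$. Then powers of $1/h$ can be absorbed in $C$. Since $h<h_*$, it suffices to bound the number of nonzero neurons by $C$.

*Step 2: Clusters have bounded dimension.* Let $\eta\in(0,1]$. We call a neuron *small* if $0<r\le\eta$. We call a family of small neurons $v_1,\dots,v_n$ a *cluster* if either all of them lie in one layer, or

$$k_1<\dots<k_n\quad\text{and}\quad\sum_{k=k_1}^{k_n}(m_k+\omega_k)\le\eta.\tag{17}$$

For a cluster, let $x,\lambda,H,\Sigma$ be the values of $x_k,\lambda_k,H_k,\Sigma_k$ at $k=k_1$. By Lemma 1, they differ from the values at any $k_j$ by $O(\eta)$. Here and below, the constants do not depend on $n$.

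The Frobenius norm satisfies $\|\Sigma\|_F\le|\alpha|\,\mathbb E[|\lambda||\bar x|]\le C$. Therefore at most $C$ singular values of $\Sigma$ are at least $1/2$. Let $\mathcal V$ be the space of matrices whose columns and rows lie in the corresponding left and right singular subspaces. Then $\dim\mathcal V\le N$ for an integer $1\le N\le C$ that does not depend on the cluster or on $\eta$.

By (8), the components of $\hat w_j$ and $\hat\theta_j$ orthogonal to these subspaces satisfy

$$|\hat w_j^\perp|\le\tfrac12|\hat\theta_j^\perp|+C\eta,\qquad|\hat\theta_j^\perp|\le\tfrac12|\hat w_j^\perp|+C\eta .$$

So both are $O(\eta)$. Since $|\hat w_j|^2+|\hat\theta_j|^2=2$, we have $\|X_j\|_F\le1$. Hence the orthogonal projection $\tilde X_j$ of $X_j$ onto $\mathcal V$ satisfies

$$\|\tilde X_j\|_F\le1,\qquad\|\tilde X_j-X_j\|_F\le C\eta.\tag{18}$$

*Step 3: Clusters in one layer.* Suppose that one layer contains $n=N+1$ small neurons. Choose a unit vector $s$ with $\sum_js_j\tilde X_j=0$. By (9) and (18), $|\sum_js_jg_j|\le C\sqrt n\,\eta$. Thus (10) and (16) give

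$$0\le s^\top\mathcal Hs\le h^{-1}(-\kappa^2+C\eta)+Cn\eta^2 .$$

This is false if $\eta\le\Gamma^{-c}$ with $c$ sufficiently large. For such $\eta$, each layer contains at most $N$ small neurons.

*Step 4: Clusters in different layers.* Consider a cluster that satisfies (17). Define the bilinear form

$$\mathcal B(X,Y)=\alpha^2\,\mathbb E\big[(Y\bar x)^\top H(X\bar x)-\lambda^\top Y^\circ X\bar x\big].$$

It satisfies $|\mathcal B(X,Y)|\le C\|X\|_F\|Y\|_F$. Let $B$ be the symmetric matrix with $B_{ij}=\mathcal B(\tilde X_i,\tilde X_j)$ for $i\le j$.

By (4) and (17), $\Pi_{ij}$ and $DF_{k_j}$ are equal to $I+O(\eta)$. Hence (9), (16) and (18) give

$$\mathcal H_{ij}=B_{ij}+O(\eta)\qquad(i\ne j).$$

On the diagonal, $\mathcal H$ lacks the second term of $\mathcal B$, because a neuron does not act on its own output. With $\hat a_j=a_j/r_j$, we have $X_j^\circ X_j=(\hat a_j^\top\hat w_j)X_j$ and $|\hat a_j^\top\hat w_j|\le1$. By (8), the missing term satisfies

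$$\alpha^2\,\mathbb E[\lambda^\top X_j^\circ X_j\bar x]=\alpha\,(\hat a_j^\top\hat w_j)\,\hat w_j^\top\Sigma\hat\theta_j\le|\alpha|+C\eta .$$

Together with (10), this yields

$$\mathcal H_{jj}\le B_{jj}-\frac{\kappa^2}h+|\alpha|+C\eta=B_{jj}-\delta+C\eta .$$

Since $\mathcal H$ is positive semidefinite, the smallest eigenvalue of $B$ is at least $\delta-Cn\eta$.

Let $Y_j\in\mathcal V$ represent the linear form $(2/\delta)\,\mathcal B(\cdot,\tilde X_j)$ on $\mathcal V$. Then $\|Y_j\|_F\le\Lambda$ for an integer $1\le\Lambda\le C$ that does not depend on the cluster or on $\eta$. We fix $n=64N^2\Lambda^4+1$. Then we fix $\eta=\Gamma^{-c}$ so small that Step 3 applies and $Cn\eta\le\delta/2$. Lemma 3, applied to $(2/\delta)B$, shows that no cluster of $n$ neurons satisfies (17).

*Step 5: Counting.* List the layers that contain a small neuron in increasing order. Divide the list into consecutive groups of $n$ layers, with a remainder of fewer than $n$. By Step 4, each full group spans an interval of layers over which the sum of $m_k+\omega_k$ exceeds $\eta$. These intervals are disjoint, and the sum over all layers is at most $\rho+1$. With Step 3 and (15), the number of nonzero neurons is therefore at most

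$$Nn\Big(1+\frac{\rho+1}\eta\Big)+\frac\rho{h\eta^2}\le C .$$

This proves (i).

For (ii), put $E_k=\mathbb E\,\ell(x_k,y)$. Let $j$ be the smallest index in $\{k_0,\dots,L\}$ at which $E_k$ is minimal over this set. Setting $u_k=0$ for all $k\ge j$ does not increase $Q$, and it decreases $R$ unless these layers vanish already. Hence $u_k=0$ for $k\ge j$, and $E_L=E_j$.

Suppose that $j>k_0$ and that $u_k=0$ for some $k<j$. Delete layer $k$ and append a zero layer at the end. This leaves $R$ unchanged, and in the sum that defines $Q$ it replaces one term $E_{\max\{k,k_0\}}$ by $E_L$. Since $\max\{k,k_0\}<j$, the objective decreases strictly, which is a contradiction. Thus either $j=k_0$, or all of $u_0,\dots,u_{j-1}$ are nonzero and $j\le K$ by (i). This proves (ii).

For (iii), let $K\le k_0\le L$. By (ii), all solutions vanish from layer $k_0$ on. For parameters of this kind, $J$ coincides with the objective of $\mathbf P(k_0,k_0,\gamma)$, which gives the first assertion. For the terminal loss, inserting or deleting zero layers and zero neurons does not change $J$. The assertions on $V$ therefore follow from (i). □

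## 3. Nonexistence of an Optimal Depth

We now show that none of the conditions in (2) can be dropped, and that $h_*$ cannot be replaced by a larger number.

**Theorem 2.** *Assume (A1) and let $h>0$. Suppose that one of the following holds:*

*(a) $\sigma(0)\ne0$;*

*(b) $\sigma(0)=0$, $\sigma'(0)\ne0$, and either $\sigma'''(0)\neq0$ or $h>h_*$.*

*Then there are $\gamma>0$ and a data set of at most four points, with $d=1$ and $\ell(x,y)=\frac12(x-y)^2$, such that $\inf_LV(L,p)$ is not attained for any width $p$. In case (b) we have*

$$V(L+1,p)<V(L,p)\qquad\text{for all }L\ge1,\ p\ge1.$$

In case (b) we improve a given solution by splitting a neuron. Splitting is a known device for growing the width of a network [15]. Here the two halves are placed in consecutive layers, and the estimates have to be uniform in $L$ and $p$.

**Proof of Theorem 2.** *Case (a).* Take $x_0=0$, $y=1$ and $\gamma=1$. One neuron per layer with $a=b=0$ and $w=1/(hL\sigma(0))$ gives $x_L=1$. Hence $0<V(L,p)\le1/(2hL\sigma(0)^2)$, and the infimum zero is not attained.

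*Case (b).* We use the notation of Section 2 with $k_0=L$, and we put $\tau=\sigma'''(0)$. Replacing $\sigma$ by $-\sigma$ and $w$ by $-w$ if necessary, we may assume that $\alpha>0$. Let $\nu=\kappa^2$ if $\tau\ne0$, and $\nu=0$ if $\tau=0$. In both cases the hypothesis gives

$$\max\{\kappa^2-2\nu,\,0\}<h\alpha.\tag{19}$$

Let $x_0$ be uniformly distributed on $\{\pm1,\pm2\}$. Since $x_0$ and $x_0^3$ are linearly independent on this set, there is an odd function $\psi=\psi(x_0)$ with

$$\alpha\,\mathbb E[\psi x_0]=1,\qquad\tfrac\tau6\,\mathbb E[\psi x_0^3]=-\nu .$$

For small $\varepsilon>0$, define

$$y=x_0+\varepsilon\psi+\varepsilon^2x_0,\qquad\gamma=1/\varepsilon .$$

Let $u$ be a solution of $\mathbf P(L,L,\gamma)$, and write $R=R(u)$. From now on, $O$ and $o$ refer to $\varepsilon\to0$. They are uniform in $L$, $p$, the solution, the layer and the neuron, and they may depend on $\sigma$, $h$ and $\psi$.

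*Step 1: The solution is close to a dilation.* At $u=0$ we would have $\Sigma_k=(1+\frac52\alpha\varepsilon,0)$. Then $J$ would have negative curvature in the direction $(w,a,b)=(1,1,0)$ of a single neuron. Hence $u\ne0$.

Let $r>0$ be the largest size of a neuron. Then $hr^2\le R\le J(0)=O(\varepsilon)$. By (4), $x_k=x_0+O(R)$. Therefore

$$\lambda:=\lambda_{L-1}=\psi+\varepsilon x_0-\gamma(x_L-x_0)=O(1).$$

The recursion $\lambda_{k-1}=F_k'(x_k)\lambda_k$ gives $\lambda_k=\lambda+O(R)$.

Put $\Sigma=(\Sigma^1,\Sigma^2)=\alpha\,\mathbb E[\lambda\bar x_0^\top]$. For each nonzero neuron $v_j$ with size $r_j$, equation (7) gives

$$\hat w_j=\Sigma\hat\theta_j+o(1),\qquad\hat\theta_j=\Sigma^\top\hat w_j+o(1).$$

It follows that $\hat w_j^2=|\hat\theta_j|^2+o(1)$, so both are $1+o(1)$. Hence $|\Sigma|=1+o(1)$ and $\hat w_j\hat\theta_j^\top=\Sigma+o(1)$. Summing over all neurons yields

$$x_L-x_0=\alpha R\,(\Sigma\bar x_0+o(1)).$$

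With $t=\alpha\gamma R\geq0$, which is $O(1)$, we obtain $\lambda=\psi-t\,\Sigma\bar x_0+o(1)$. We insert this into the definition of $\Sigma$ and find

$$(1+\tfrac52\alpha t)\,\Sigma^1=1+o(1),\qquad(1+\alpha t)\,\Sigma^2=o(1).$$

Since $|\Sigma|=1+o(1)$, this forces $\Sigma=(1,0)+o(1)$ and $t=o(1)$. Thus we have

$$\gamma R=o(1),\qquad\lambda_k=\psi+o(1),\qquad w_j^2,\ a_j^2,\ w_ja_j=r_j^2(1+o(1)),\qquad b_j=o(r_j).\tag{20}$$

*Step 2: The solution is almost odd.* For a function $\phi$ of $x_0$, put $[\phi]=\max|\phi(x_0)+\phi(-x_0)|$. Let $A_x=\max_k[x_k]$ and $A_\lambda=\max_k[\lambda_k]$.

For a neuron $v_j$ in layer $k$, equation (7) gives

$$b_j=w_j(\alpha\,\mathbb E\lambda_k+O(r_j))=O(r_j(A_\lambda+r)).$$

Since $f(x_k,v_j)=\alpha w_j(a_jx_k+b_j)+O(r_j^3)$, summation over all neurons yields

$$A_x=O\big(R(A_x+A_\lambda+r)\big).$$

The label $y$ is odd, so $[\lambda_{L-1}]\le\gamma A_x$. Moreover, $F_k'(x_k)$ differs by $O(m_kr)$ from the number $1+h\alpha\sum_iw_{k,i}a_{k,i}$, which does not depend on $x_0$. The recursion for $\lambda_k$ therefore gives

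$$A_\lambda\le\gamma A_x+O\big(R(A_\lambda+r)\big).$$

Since $\gamma\ge1$ and $\gamma R=o(1)$, the two estimates imply $A_x+A_\lambda=o(r)$. In particular,

$$\mathbb E\lambda_k=o(r),\qquad\mathbb E[\lambda_kx_k^2]=o(r).\tag{21}$$

*Step 3: The price of halving a neuron.* Let $v=(w,a,b)$ be a neuron of the largest size $r$, and let $k$ be its layer. By (7), (20) and (21),

$$b=w\,\mathbb E\big[\lambda_k\big(\alpha+\beta(ax_k+b)+O(r^2)\big)\big]=\kappa r^2+o(r^2).$$

For $s\in\{\frac12,1\}$, put $v(s)=(\sqrt s\,w,\sqrt s\,a,sb)$. Let $q_0=\frac12(w^2+a^2)-\alpha wa\,\mathbb E[\lambda_kx_k]$. We expand $\sigma$ to third order and use (20) and (21). This gives

$$\begin{aligned}\mathcal L_k(v(s))&=sq_0+s^2\Big(\tfrac12b^2-\beta wab\,\mathbb E[\lambda_kx_k]-\tfrac\tau6wa^3\,\mathbb E[\lambda_kx_k^3]\Big)+o(r^4)\\&=sq_0+s^2\big(\nu-\tfrac12\kappa^2\big)r^4+o(r^4).\end{aligned}$$

Hence $v'=v(1/2)$ satisfies

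$$2\mathcal L_k(v')-\mathcal L_k(v)=\tfrac14(\kappa^2-2\nu)\,r^4+o(r^4).\tag{22}$$

*Step 4: The gain from an additional layer.* Replace $v$ by $v'$ in layer $k$. Directly after this layer, insert a new layer whose only nonzero neuron is $v'$. Let $x'$ and $x''=x'+hf(x',v')$ be the outputs of these two layers, and put $m'=m_k-\frac12hr^2\ge\frac12hr^2$.

By (20), we have $x'-x_k=\alpha m'(x_0+o(1))$, and $\partial_xf(x,v')=\frac12\alpha r^2(1+o(1))$ for bounded $x$. Therefore

$$x''-x_{k+1}=h\big(2f(x_k,v')-f(x_k,v)\big)+\tfrac12h\alpha^2r^2m'\,(x_0+o(1)).$$

The first term on the right is $O(r^3)$.

On bounded sets we have $U_{k+1}''=O(\gamma)$, because the composition of the remaining layers has first and second derivatives of order $O(1)$. Since $\gamma R=o(1)$, the second-order term in the Taylor expansion of $U_{k+1}$ is $O(\gamma(r^6+r^4m'^2))=o(r^2m')$. Using (22) and $\alpha\,\mathbb E[\lambda_kx_0]=1+o(1)$, we find that the objective changes by

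$$\begin{aligned}\Delta J&=h\big(2\mathcal L_k(v')-\mathcal L_k(v)\big)-\tfrac12h\alpha r^2m'+o(r^2m')\\&\le\tfrac12r^2m'\big(\max\{\kappa^2-2\nu,0\}-h\alpha+o(1)\big).\end{aligned}$$

By (19), this is negative for all sufficiently small $\varepsilon$, uniformly in $L$ and $p$. The new network has depth $L+1$ and width $p$. Hence $V(L+1,p)<V(L,p)$. □

## 4. Discussion

For activation functions that satisfy (A1), Theorems 1 and 2 decide whether every learning problem of the form (1), (A2) has a finite optimal depth. The only case left open is $\sigma(0)=\sigma'''(0)=0$, $\sigma'(0)\ne0$, $h=h_*$. For GELU and SiLU with $h=1$, the infimum of the regularized risk over all depths and widths is attained by a finite network, even for population data.

This settles, for these networks and smooth losses, the question of the trade-off between depth and parameter size that motivates [1]. Once the switching layer $k_0$ is at least $K$, a later switch brings no improvement. The corresponding time $hK$ stays bounded as $h\to0$. For the hyperbolic tangent and the logistic function, which are the examples in [1], there are data for which no finite depth is optimal.

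The proof of Theorem 1(i) uses less than global optimality. It applies to every $u$ with $R(u)\le\rho$ at which the gradient of $J$ vanishes, the Hessian is positive semidefinite, and no single reflection (13) decreases $J$. These conditions can be checked for a trained network. The proof does not cover arbitrary local minimizers.

The bound $\Gamma^c/h$ is polynomial in $\gamma$ and $M$ but exponential in the control cost $\rho$, so it is not meant as a numerical estimate. If the labels are fitted exactly by a fixed network of depth at most $k_0$ and width at most $p$, then $\rho$ can be taken to be the control cost of that network. The number of nonzero neurons then grows at most polynomially in $\gamma$.

Our argument needs the penalty on the biases, a smooth loss and a tracking term of fixed total weight. It therefore complements the non-smooth result in [1] and does not contain it. Natural next questions are the sharp growth of the optimal depth in $\gamma$, the limit of exact interpolation, and the threshold for blocks with normalization.
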